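# How precisely can a percept count its neurons? Sharp limits for optimal readouts from Gaussian populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the readout model of Wohrer and Machens, a percept is the optimal linear readout of $K$ randomly chosen neurons, and $K$ is inferred from the animal's sensitivity and from choice signals. Since an animal has only one readout ensemble, some uncertainty on $K$ survives any number of trials. We compute this uncertainty when neurons have Gaussian loadings on the $M$ modes of population activity, with arbitrary spectrum and tuning. We assume known population statistics and integration window, no decision noise, and unrecorded readout neurons. The answer depends on the number $\nu$ of modes that $K$ neurons reveal only in part. As $\nu\to\infty$, sensitivity determines $K$ with optimal variance $2\nu$, and adding any $o(\nu)$ linear summaries of choice signals brings no improvement. With complete data, the optimal variance is $\big(\frac1\nu-\frac{M}{2K(M-K)}\big)^{-1}$, which always exceeds $\nu$. Thus all choice signals together can at most double the information on $K$, and this factor is sharp. Neither variance depends on tuning. An explicit estimator attains the second variance and obeys an error bound at every finite size. The results extend to Gaussian private noise of equal variance across neurons.

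## 1 Introduction

A sensory area contains far more neurons than an animal seems to need for its perceptual judgements. How many of them does it use? Two kinds of measure have long been brought to this question: the animal's sensitivity, and the choice signals through which single neurons covary with its reports (Shadlen et al., 1996; Haefner et al., 2013).

Wohrer and Machens (2013) turned these measures into an estimation method. They suppose that the percept is read out optimally from a hidden ensemble of $K$ neurons. They then look for the size and the integration window at which random ensembles reproduce both the sensitivity $Z$ and a population average $W(t)$ of choice signals. In a simulation with $K=40$ and virtually exact measures, their method returns $34.7\pm8.7$. They attribute the shortfall to the particular ensemble that was drawn, and note that the error bar only reflects tolerances chosen by the experimenter.

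This raises a question which, to our knowledge, has not been studied. What is the true error bar on $K$? More trials cannot remove it, because every trial uses the same ensemble. On the other hand, sensitivity is a single number, whereas choice signals provide a whole curve for each recorded neuron. One might expect that an efficient use of these curves would determine $K$ much more precisely.

In this article we show that it does not, for populations with Gaussian loadings under the hypotheses of section 2.1. In the limit of many partly revealed modes, we find the best precision allowed by sensitivity alone, by sensitivity with linear summaries such as $W(t)$, and by all possible measures. The first two coincide. The third reduces the variance by an explicit factor between one and two.

## 2 Methods

### 2.1 Framework and notations

We use the mode decomposition of Wohrer and Machens (2013, appendix B). The time-integrated activity of neuron $i$ is $\overline{s_i}=d_i^\top v$. The vector $v\in\mathbb R^M$ collects the modes of activity and has identity covariance across stimuli and trials. Its tuning to the standardized stimulus is a vector $\eta$ with $0<\|\eta\|\le1$, so that neuron $i$ has tuning $b_i=d_i^\top\eta$. We make three hypotheses.

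1. The loadings $d_i$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\mathrm{diag}(\lambda_1^2,\dots,\lambda_M^2)$ and $\lambda_1\ge\dots\ge\lambda_M>0$.
2. The percept is the optimal unbiased linear readout of an ensemble $\mathcal K$ of $K$ such neurons, with $1\le K<M$ and no decision noise.
3. The experimenter knows the population statistics, including $\Sigma$ and $\eta$, and the integration window. The neurons of $\mathcal K$ are not recorded.

Let $\Delta_{\mathcal K}$ be the orthogonal projector on the span of $\{d_i\}_{i\in\mathcal K}$, and set
$$
y:=\Delta_{\mathcal K}\eta,\qquad r:=\eta-y,\qquad Y:=\eta^\top y .
$$
Fisher's discriminant gives the percept, its sensitivity, and the time-integrated percept covariance (PCV) of neuron $i$:
$$
\widehat f=\frac{y^\top v}{Y},\qquad Z=\frac{Y}{1-Y},\qquad \overline{\pi_i}=d_i^\top\Big(\frac yY-\eta\Big).
$$

By the first formula, the joint law of the percept, the stimulus and the recorded neurons depends on $\mathcal K$ only through $y$. This covers time-resolved PCV curves, binary choices and higher-order statistics. Conversely, $Z$ and the PCVs of $M$ generic neurons determine $y$. We therefore call $y$ the *complete data*, and write $\mathrm P_k$ for its law when the ensemble has size $k$.

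A *linear summary* is a measure of the form $c^\top y/Y$ for a fixed vector $c$. The PCV of a given neuron at a given time is a linear summary. So is each value of the average $W(t)=\mathrm E_i(b_i\pi_i(t))$. Measuring $Z$ and $n-1$ linear summaries amounts to observing $c^\top y$ for all $c$ in a subspace $\mathcal L$ that contains $\eta$ and has dimension at most $n$.

### 2.2 Partly revealed modes

For $\gamma>0$, define the diagonal matrices
$$
H_\gamma:=\gamma\Sigma(\mathrm{Id}+\gamma\Sigma)^{-1},\qquad S_\gamma:=H_\gamma(\mathrm{Id}-H_\gamma).
$$
For real $k\in(0,M)$, let $\gamma_k$ solve $\operatorname{Tr}H_{\gamma_k}=k$. The matrix $H_{\gamma_k}$ is the usual approximation of the mean projector (Dereziński et al., 2020). Its entries $\epsilon_m$ represent the proportion of each mode revealed by $k$ neurons. We set
$$
\nu_k:=\operatorname{Tr}S_{\gamma_k}=\sum_m\epsilon_m(1-\epsilon_m),\qquad J_k:=\frac1{\nu_k}-\frac{M}{2k(M-k)}. \tag{1}
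$$
Thus $\nu_k$ counts the modes that are neither fully revealed nor fully hidden. By concavity,
$$
\nu_k\le\frac{k(M-k)}{M},\qquad\text{so that}\qquad \frac1{2\nu_k}\le J_k<\frac1{\nu_k}. \tag{2}
$$

### 2.3 Estimating the size of the ensemble

Our first estimator matches sensitivities, in the spirit of Wohrer and Machens. It is the unique solution $k=\widehat K_Z$ of
$$
\eta^\top H_{\gamma_k}\eta=Y. \tag{3}
$$
Our second estimator uses two quadratic measures,
$$
A:=y^\top\Sigma^{-1}y,\qquad B:=r^\top\Sigma r=(1-Y)^2\,\mathrm E_i\big((b_i-Z\overline{\pi_i})^2\big).
$$
Here $A$ is the smallest mean square weight with which the whole population can reproduce $y$. The measure $B$ is the scatter of choice signals around $b_i/Z$, their prediction under a globally optimal readout. We define $\widehat K$ as the unique solution $k$ of
$$
\gamma_k^2\,\frac{M-k}{k}=\frac AB. \tag{4}
$$

All limits below are taken along an arbitrary sequence of problems $(M,\Sigma,\eta,K)$ such that $\nu:=\nu_K\to\infty$. No other condition is placed on the spectrum, the tuning or the ratio $K/M$.

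We say that a set of measures *determines $K$ with optimal variance $V$* if two properties hold. First, some estimator $T$ built from these measures satisfies $(T-k)/\sqrt V\Rightarrow\mathcal N(0,1)$ under $\mathrm P_k$, whenever $k-K=O(\sqrt\nu)$. Second, every estimator $T$ built from them satisfies
$$
\sup_{c>0}\ \liminf\ \max_{|k-K|\le c\sqrt\nu}\ \mathrm E_k\,\rho\Big(\frac{|T-k|}{\sqrt V}\Big)\ \ge\ \mathrm E\,\rho(|\xi|),\qquad \xi\sim\mathcal N(0,1), \tag{5}
$$
for every bounded, continuous, nondecreasing loss $\rho$. By truncation, eq. 5 also bounds the mean square error from below.

## 3 Results

### 3.1 Sensitivity and linear summaries

Write $H_0,S_0$ for the matrices at $\gamma=\gamma_K$, and set $u_0:=S_0^{1/2}\eta$ and $\hat u_0:=u_0/\|u_0\|$. Let $\Pi$ be the orthogonal projector on $S_0^{1/2}\mathcal L$. The measures associated with $\mathcal L$ are equivalent to the standardized vector
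$$
x:=\frac{\sqrt\nu}{\|u_0\|}\,\Pi\,S_0^{-1/2}(y-H_0\eta),\qquad\text{for which}\qquad \hat u_0^\top x=\sqrt\nu\;\frac{Y-\eta^\top H_0\eta}{\eta^\top S_0\eta}. \tag{6}
$$

**Theorem 1.** *Assume hypotheses 1–3 and $\nu\to\infty$. Let $\mathcal L$ contain $\eta$ and have dimension $o(\nu)$. If $(k-K)/\sqrt\nu\to h$, then the total variation distance between the law of $x$ under $\mathrm P_k$ and*
$$
\mathcal N\big(h\,\hat u_0,\ \Pi+\hat u_0\hat u_0^\top\big) \tag{7}
$$
*tends to zero. These measures determine $K$ with optimal variance $2\nu$. This variance is attained by $\widehat K_Z$, which uses sensitivity alone.*

In eq. 7, only the component along $\hat u_0$ depends on the ensemble size, and this component is a function of $Z$. The other components are independent noise. Hence, once the window is known, the curve $W(t)$ sampled on any fixed grid adds asymptotically nothing about $K$. Neither do the individual choice signals of any $o(\nu)$ neurons.

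The theorem also gives the ensemble-to-ensemble fluctuations that a fitting tolerance must allow for. For any $c\neq0$, $c^\top y$ is asymptotically normal under $\mathrm P_K$, with mean $c^\top H_0\eta$ and variance
$$
\frac{(c^\top S_0c)(\eta^\top S_0\eta)+(c^\top S_0\eta)^2}{\nu}.
$$

### 3.2 Complete data

**Theorem 2.** *Assume hypotheses 1–3.*

*(a) For every $M,\Sigma,\eta,K$ and every integer $j\ge1$,*
$$
\mathrm P_K\big(|\widehat K-K|>j+8\big)\le2\exp\Big(-\frac{j^2}{4(\nu_K+j+8)}\Big). \tag{8}
$$

*(b) If $\nu\to\infty$, the complete data determine $K$ with optimal variance $1/J_K$. This variance is attained by $\widehat K$, and $J_K\,\mathrm E_K(\widehat K-K)^2\to1$.*

Comparing the two theorems, choice signals divide the optimal variance by
$$
2\nu J_K=2-\frac{M\nu}{K(M-K)}\ \in\ [1,2). \tag{9}
$$
This gain equals one exactly when the spectrum is flat. It can also approach two. Take $K-n$ very strong modes, $2n$ equal intermediate modes and $K-n$ very weak modes, with $1\ll n\ll K$. Then $\nu\sim n/2$ and $M=2K$, so the gain tends to two.

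As an intermediate case, take $\lambda_m^2=m^{-\kappa}$ with $\kappa>1$ and $1\ll K\ll M$. Replacing the sums in eq. 1 by integrals gives $\nu\sim K/\kappa$. The optimal variance is then $2K/\kappa$ from sensitivity, and $2K/(2\kappa-1)$ from complete data.

Where does the factor two come from? Appendix C shows that $y$ is close in total variation to $H_\gamma\eta$ plus noise, where $\log\gamma$ is itself random, with mean $\log\gamma_K$ and variance $1/\nu$. One extra neuron shifts this mean by $1/\nu$. Even an observer of the hidden variable $\gamma$ would thus estimate $K$ with variance $\nu$. Sensitivity measures $\log\gamma$ with a further error whose variance is again $1/\nu$, whatever the tuning. Choice signals can only reduce this second error.

### 3.3 Private noise

Suppose now that each neuron also carries independent Gaussian noise of known variance $s^2>0$, and allow any $K\ge1$. Let $D$ be the matrix with columns $\{d_i\}_{i\in\mathcal K}$, and set
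$$
y:=D(D^\top D+s^2\mathrm{Id})^{-1}D^\top\eta,
$$
with $r$, $Y$ and $B$ defined as before. Then $Y\widehat f$ equals $y^\top v$ plus independent Gaussian noise of variance $y^\top r$. So $y$ is still the complete data.

**Theorem 3.** *Theorems 1 and 2 hold in this model, with $\gamma_k$, $\nu_k$, $J_k$ redefined by*
$$
\operatorname{Tr}H_{\gamma_k}+\gamma_ks^2=k,\qquad \nu_k=\operatorname{Tr}S_{\gamma_k}+\gamma_ks^2,\qquad J_k=\frac1{\nu_k}-\frac1{2k},
$$
*and with eq. 4 replaced by $\gamma_k^2/k=y^\top r/(s^2B)$. The gain from choice signals is $2-\nu/K\in[1,2)$.*

## 4 Discussion

### 4.1 Link with previous literature

The model, the projector $\Delta_{\mathcal K}$ and the notion of revealed modes come from Wohrer and Machens (2013), who also mention Gaussian loadings as a possible route to rigorous results. Their later article (Wohrer and Machens, 2015) adds decision noise and a second-order indicator of choice signals, similar in purpose to our $B$. The relation $\overline{\pi_i}=b_i/Z$ for a globally optimal readout is discussed by Haefner et al. (2013) and Pitkow et al. (2015). We know of no earlier lower bound on the error in $K$.

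Mathematically, $y$ is the minimum-norm interpolator of $K$ noiseless Gaussian observations of $\eta$. Its analogy with ridge regression is well established, for its mean (Dereziński et al., 2020) and for its risk (Cheng and Montanari, 2024). Han and Xu (2023) approximate the law of such interpolators by a noisy ridge estimator, for Lipschitz test functions and proportional dimensions. Our Lemma 3 is an approximation of this type. To bound all estimators we need it in total variation, and must then keep the fluctuations of the ridge parameter.

Those works treat the sample size as known. Recovering it from a trained model was proposed and studied empirically by Salama et al. (2024). In that language, Theorem 2 gives the optimal precision of dataset size recovery for noiseless Gaussian interpolation with known target and covariance.

### 4.2 Model hypotheses

Our results concern $K$ at a known integration window. They leave intact the role for which $W(t)$ was introduced, which is to identify that window. The lower bounds remain valid for an experimenter who knows less or has finitely many trials, but they need not be attained then, and the ratio in eq. 9 may change.

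Without private noise, each neuron may be multiplied by an arbitrary nonzero gain, since this leaves $\Delta_{\mathcal K}$ unchanged. Some assumption on the directions of the loadings is necessary, however. Suppose that each neuron loads on a single random mode, with $M\gg K^2$, and that $\eta_m^2$ is proportional to 1 on half of the modes and to 2 on the others. With high probability, $y$ then has exactly $K$ nonzero entries. But $Y$ is proportional to $K+\mathrm{Binomial}(K,1/2)$, which leaves an error of order $\sqrt K$. The factor two thus does not extend to arbitrary populations.

Finally, we have not determined the precision given by incomplete sets of linear summaries whose number is of order $\nu$ or larger.

## 5 Conclusion

The randomness of an animal's readout ensemble limits the precision with which its size can be inferred. For Gaussian populations with known statistics, a known window and many partly revealed modes, this limit depends on the spectrum of activity and not on tuning. Sensitivity alone already gives a standard error within a factor $\sqrt2$ of it. The remaining information is captured by a single ratio of two quadratic measures.

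## Appendix A. Likelihood of the ensemble size

### A.1 Preliminaries

We use three classical results.

**(F1)** (Chikuse, 1990.) The span of $k$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^n$ has density $(\det\Sigma)^{-k/2}\det(X^\top\Sigma^{-1}X)^{-n/2}$ with respect to the uniform law on $k$-planes. Here $X$ is any orthonormal basis of the plane.

**(F2)** (Darroch, 1964; see Pitman, 1997, for both statements.) Let $N$ be a sum of independent Bernoulli variables and $k\geq1$ an integer. If $\mathrm EN\ge k$, then $\mathrm P(N=k)\ge\mathrm P(N=k-1)$. If $\mathrm EN\le k-1$, the reverse inequality holds. Moreover, with $\varsigma^2=\operatorname{Var}N$ and $\phi$ the standard normal density,
$$
\sup_k\big|\varsigma\,\mathrm P(N=k)-\phi\big((k-\mathrm EN)/\varsigma\big)\big|\le C/\varsigma
$$
for a universal constant $C$.

**(F3)** (Hájek–Le Cam; van der Vaart and Wellner, 1996, Theorem 3.11.5.) Suppose a sequence of families $(P^h)_{h\in\mathbb R}$ satisfies $\log(dP^h/dP^0)=hU-h^2/2+o_P(1)$, with $U\Rightarrow\mathcal N(0,1)$ under $P^0$. Then any estimators $\hat h$ satisfy
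$$
\sup_{I\text{ finite}}\liminf\max_{h\in I}\mathrm E^h\rho(|\hat h-h|)\ge\mathrm E\rho(|\xi|).
$$

Rescaling $\eta$ changes neither $x$ nor our estimators, so we take $\|\eta\|=1$. Since $y^\top r=0$, the vector $y$ lies on the sphere $\mathcal T$ with diameter $[0,\eta]$, and $\|y\|^2=Y$, $\|r\|^2=1-Y$.

From $\gamma\partial_\gamma H_\gamma=S_\gamma$ and $\gamma\partial_\gamma S_\gamma=S_\gamma(\mathrm{Id}-2H_\gamma)$, we get
$$
\partial_k\log\gamma_k=1/\nu_k,\qquad|\partial_k\nu_k|\le1,\qquad e^{-|\delta|}S_\gamma\preceq S_{\gamma e^\delta}\preceq e^{|\delta|}S_\gamma. \tag{A.1}
$$
Set $\ell(k):=\log\frac k{M-k}$ and $\psi(k):=\log\gamma_k-\frac12\ell(k)$. By eq. 2, $\psi'=J\ge\frac12\ell'$. Hence $\psi$ is an increasing bijection from $(0,M)$ onto $\mathbb R$, and eq. 4 has the unique solution
$$
\widehat K=\psi^{-1}\big(\tfrac12\log(A/B)\big).
$$
We extend $\psi$ by $-\infty$ for $k\le0$ and by $+\infty$ for $k\ge M$.

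Eq. 2 also gives $\nu\le\min(K,M-K)$. Together with eq. A.1, this shows that $\nu_k/\nu\to1$ and $J_k/J_K\to1$, uniformly for $k-K=O(\sqrt\nu)$.

### A.2 Density of the complete data

Let $e_k$ denote the elementary symmetric polynomial of degree $k$.

**Lemma 1.** *For $y\in\mathcal T\setminus\{0,\eta\}$ there are numbers $\mu_1,\dots,\mu_{M-2}$, depending on $y$ but not on $k$, with $\lambda_j^2\ge\mu_j\ge\lambda_{j+2}^2$ and the following properties. The density of $\mathrm P_k$ with respect to the uniform law on $\mathcal T$ is*
$$
p_k(y)=\frac{2^{2-M}\,\Gamma(\frac{k+1}2)\Gamma(\frac{M-k+1}2)}{\Gamma(\frac M2)\sqrt{\det\Sigma}}\;\frac{Y\,e_{k-1}(\mu)}{A^{(M-k+1)/2}\,B^{(k-1)/2}}. \tag{A.2}
$$
*For every $\gamma>0$, writing $H=H_\gamma$,*
$$
\prod_j(1+\gamma\mu_j)=\det(\mathrm{Id}+\gamma\Sigma)\,\frac{F}{\gamma YB},\qquad F:=(r^\top Hr)\big(y^\top(\mathrm{Id}-H)y\big)+(y^\top Hr)^2. \tag{A.3}
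$$

*Proof.* Let $Q$ be a positive definite $n\times n$ matrix, and let $X$ be an orthonormal basis of a uniform $j$-plane. The matrix $X'=Q^{-1/2}X(X^\top Q^{-1}X)^{-1/2}$ is an orthonormal basis of a plane with law (F1) for covariance $Q^{-1}$. It satisfies $X'^\top QX'=(X^\top Q^{-1}X)^{-1}$. Hence, by (F1) and the Cauchy–Binet formula,
$$
\mathrm E\det(X^\top QX)^{-\frac n2-1}=(\det Q)^{-\frac j2}\,\mathrm E\det(X^\top Q^{-1}X)=(\det Q)^{-\frac j2}\,\frac{e_j(Q^{-1})}{\binom nj}, \tag{A.4}
$$
where $e_j$ is evaluated at the eigenvalues.

Let $\hat y,\hat r$ be the unit vectors along $y,r$, and set $\alpha=A/Y$ and $\beta=B/(1-Y)$. Let $\Omega$ be the compression of $\Sigma^{-1}$ to $r^\perp$. The cofactor formula gives $\det\Omega=\beta/\det\Sigma$. Let $Q$ be the Schur complement in $\Omega$ of the entry $\hat y^\top\Omega\hat y=\alpha$. It acts on $\mathcal E=\{y,r\}^\perp$, and $\det Q=\beta/(\alpha\det\Sigma)$.

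We define the $\mu_j$ as the eigenvalues of $Q^{-1}$. As $Q^{-1}$ is the compression of $\Omega^{-1}$ to $\mathcal E$, two applications of Cauchy interlacing give the stated bounds.

If the span of the ensemble is uniform, then $Y$ has law $\mathrm{Beta}(\frac k2,\frac{M-k}2)$. Under the uniform law on $\mathcal T$, it has law $\mathrm{Beta}(\frac{M-1}2,\frac{M-1}2)$. Both laws of $y$ are invariant under the orthogonal maps fixing $\eta$. So, with $\mathrm B$ the beta function, the density of $y$ for a uniform span is
$$
p_k^0(y)=\frac{\mathrm B(\frac{M-1}2,\frac{M-1}2)}{\mathrm B(\frac k2,\frac{M-k}2)}\,Y^{\frac{k-M+1}2}(1-Y)^{\frac{1-k}2}.
$$
Given $y$, a uniform span is the sum of $\mathbb Ry$ and a uniform $(k-1)$-plane of $\mathcal E$, with basis $X$. At this span, the density (F1) equals $(\det\Sigma)^{-k/2}\big(\alpha\det(X^\top QX)\big)^{-M/2}$. Averaging with eq. A.4, for $n=M-2$ and $j=k-1$, gives
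$$
p_k=p_k^0\,(\det\Sigma)^{-\frac12}\,\alpha^{-\frac{M-k+1}2}\beta^{-\frac{k-1}2}\,\frac{e_{k-1}(\mu)}{\binom{M-2}{k-1}}.
$$
The duplication formula for $\Gamma$ turns this into eq. A.2.

Finally, adding $\gamma(\mathrm{Id}-\hat y\hat y^\top)$ to $\Omega$ leaves $\alpha$ unchanged and adds $\gamma\,\mathrm{Id}$ to $Q$. Therefore
$$
\alpha\det(Q+\gamma\,\mathrm{Id})=\det(\Omega+\gamma\,\mathrm{Id})\,\big(1-\gamma\,\hat y^\top(\Omega+\gamma\,\mathrm{Id})^{-1}\hat y\big).
$$
The matrix $\Omega+\gamma\,\mathrm{Id}$ is the compression of $\gamma H^{-1}$ to $r^\perp$. By block inversion, the two factors on the right are
$$
\frac{\det(\mathrm{Id}+\gamma\Sigma)}{\det\Sigma}\,\frac{\hat r^\top H\hat r}{\gamma}\qquad\text{and}\qquad1-\hat y^\top H\hat y+\frac{(\hat y^\top H\hat r)^2}{\hat r^\top H\hat r}.
$$
Dividing by $\alpha\det Q=\beta/\det\Sigma$ gives eq. A.3. ∎

For fixed $y$, let $N_\gamma$ be a sum of independent Bernoulli variables with parameters $\gamma\mu_j/(1+\gamma\mu_j)$. Then
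$$
\mathrm P(N_\gamma=k)=\frac{\gamma^ke_k(\mu)}{\prod_j(1+\gamma\mu_j)}. \tag{A.5}
$$
By interlacing, $0\le\sum_mf(\lambda_m^2)-\sum_jf(\mu_j)\le2$ for any increasing $f$ with values in $[0,1]$. Taking $f(z)=\gamma z/(1+\gamma z)$ and its square, we find that for every $y$,
$$
\operatorname{Tr}H_\gamma-2\le\mathrm EN_\gamma\le\operatorname{Tr}H_\gamma,\qquad|\operatorname{Var}N_\gamma-\operatorname{Tr}S_\gamma|\le2. \tag{A.6}
$$

### A.3 Likelihood ratios

The next lemma shows that, up to a shift of a few neurons, likelihood ratios depend on the data only through $\widehat K$.

**Lemma 2.** *For every $y\in\mathcal T\setminus\{0,\eta\}$ and every integer $1\le k\le M-2$,*
$$
\psi(\widehat K)-\psi(k+8)\ \le\ \log\frac{p_{k+1}(y)}{p_k(y)}\ \le\ \psi(\widehat K)-\psi(k-7).
$$

*Proof.* By eq. A.2,
$$
\log\frac{p_{k+1}}{p_k}=\psi(\widehat K)+\log\theta_k+\log\frac{e_k(\mu)}{e_{k-1}(\mu)},\qquad\theta_k:=\frac{\Gamma(\frac{k+2}2)\Gamma(\frac{M-k}2)}{\Gamma(\frac{k+1}2)\Gamma(\frac{M-k+1}2)}.
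$$
Log-convexity of $\Gamma$ gives $\sqrt{z-1/2}\le\Gamma(z+\frac12)/\Gamma(z)\le\sqrt z$ for $z\ge1$. Thus $\frac12\ell(k)\le\log\theta_k\le\frac12\ell(k+1)$.

For the lower bound we may assume $k+8<M$. At $\gamma=\gamma_{k+2}$, eq. A.6 gives $\mathrm EN_\gamma\ge k$. By (F2) and eq. A.5, $e_k/e_{k-1}\ge1/\gamma_{k+2}$. Hence
$$
\log\frac{p_{k+1}}{p_k}\ge\psi(\widehat K)-\psi(k+2)-\tfrac12\big(\ell(k+2)-\ell(k)\big).
$$
Now $(k+2)^2\le k(k+8)$, and $-\log(M-k)$ is increasing and convex in $k$. So
$$
\ell(k+2)-\ell(k)\le\ell(k+8)-\ell(k+2)\le2\big(\psi(k+8)-\psi(k+2)\big),
$$
which proves the lower bound.

For the upper bound we may assume $k>7$. At $\gamma=\gamma_{k-1}$, the same argument gives $e_k/e_{k-1}\le1/\gamma_{k-1}$. Hence
$$
\log\frac{p_{k+1}}{p_k}\le\psi(\widehat K)-\psi(k-1)+\tfrac12\big(\ell(k+1)-\ell(k-1)\big).
$$
Since $\ell(M-z)=-\ell(z)$, the previous inequality for $\ell$, applied at $M-k-1$, gives $\ell(k+1)-\ell(k-1)\le\ell(k-1)-\ell(k-7)$. This is at most $2(\psi(k-1)-\psi(k-7))$. ∎

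## Appendix B. Proof of Theorem 2

**Finite-size bound.** On the event $\widehat K>K+j+8$, we have $K+j+8<M$. By eq. 2 and A.1, $\psi'\ge1/(2(\nu_K+j+8))$ within distance $j+8$ of $K$. Lemma 2 then gives
$$
\log\frac{p_{K+j}}{p_K}\ge\sum_{i=0}^{j-1}\big(\psi(K+j+8)-\psi(K+i+8)\big)\ge\frac{j^2}{4(\nu_K+j+8)}.
$$
As $p_{K+j}$ integrates to one, the event has $\mathrm P_K$-probability at most $\exp(-j^2/(4(\nu_K+j+8)))$. On the event $\widehat K<K-j-8$, the other half of Lemma 2 gives the same lower bound for $\log(p_{K-j}/p_K)$. This proves eq. 8.

**Optimal variance.** Set $U:=\sqrt{J_K}(\widehat K-K)$. Fix $h\in\mathbb R$ and let $k_h:=K+\lfloor h/\sqrt{J_K}\rfloor$. By eq. 8, applied at $K$ and at $k_h$, the variable $U$ is tight under both $\mathrm P_K$ and $\mathrm P_{k_h}$.

We have $\psi'=(1+o(1))J_K$ on any window of width $O(\sqrt\nu)$ around $K$. So Lemma 2 gives, uniformly for $k$ between $K$ and $k_h$,
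$$
\log\frac{p_{k+1}}{p_k}=J_K(\widehat K-k)+o(\nu^{-1/2})
$$
on each event $|U|\le c$. Summing over $k$, we obtain on this event, uniformly in $y$,
$$
\log\frac{p_{k_h}}{p_K}=hU-\frac{h^2}2+o(1). \tag{B.1}
$$
It follows that
$$
1=(1+o(1))\,\mathrm E_K\big(e^{hU-h^2/2}\,\mathbf 1_{|U|\le c}\big)+\mathrm P_{k_h}(|U|>c).
$$
Let $U_\infty$ be any subsequential limit in law of $U$ under $\mathrm P_K$. Passing to the limit and then letting $c\to\infty$ gives $\mathrm Ee^{hU_\infty}=e^{h^2/2}$ for every $h$. Hence $U\Rightarrow\mathcal N(0,1)$.

This conclusion holds along every sequence of problems with $\nu\to\infty$. It thus holds with $K$ replaced by any $k=K+O(\sqrt\nu)$, so $\widehat K$ attains variance $1/J_K$. Eq. 8 makes $U^2$ uniformly integrable, which gives the mean square error. Finally, eq. B.1 and (F3) give eq. 5 with $V=1/J_K$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Approximation in total variation

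Let $\zeta\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,\mathrm{Id}_M)$ be independent, and set
$$
\gamma:=\gamma_Ke^{\zeta/\sqrt\nu},\qquad\widetilde y:=H_\gamma\eta+\sigma S_\gamma^{1/2}g .
$$
Here $\sigma$ is the unique positive number that places $\widetilde y$ on $\mathcal T$. It exists because $H_\gamma\eta$ lies strictly inside this sphere.

**Lemma 3.** *As $\nu\to\infty$, the total variation distance between $\mathrm P_K$ and the law of $\widetilde y$ tends to zero.*

*Proof.* We drop the index $\gamma$, and set $u:=S^{1/2}\eta$ and $\sigma=:\tau\|u\|/\sqrt\nu$. The condition $\widetilde y^\top(\eta-\widetilde y)=0$ reads
$$
c_2\tau^2-c_1\tau-1=0,\qquad c_2:=\frac{g^\top Sg}\nu,\qquad c_1:=\frac{g^\top(\mathrm{Id}-2H)u}{\|u\|\sqrt\nu}. \tag{C.1}
$$
For fixed $\zeta$, eq. A.1 gives $\operatorname{Tr}S=\nu+O(\sqrt\nu)$ and $\operatorname{Tr}H=K+\zeta\sqrt\nu+O(1)$. By Chebyshev's inequality, $c_2-1$ and $c_1$ are $O_P(\nu^{-1/2})$. Hence so is $\tau-1$.

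*An exact ratio of densities.* For $y\in\mathcal T$, set $z:=y-H\eta=(\mathrm{Id}-H)y-Hr$. The outer unit normal at $y$ is $y-r$. Since $y^\top r=0$,
$$
z^\top(y-r)=y^\top(\mathrm{Id}-H)y+r^\top Hr=:L,\qquad z^\top S^{-1}z=A/\gamma+\gamma B.
$$
The direction of $S^{1/2}g$ has the density (F1) with $k=1$. Seen from $H\eta$, a surface element of $\mathcal T$ subtends a solid angle $L\|z\|^{-M}$ per unit area. As $\mathcal T$ has radius $1/2$, the density of $\widetilde y$ given $\gamma$, with respect to the uniform law on $\mathcal T$, is
$$
q_\gamma(y)=2^{1-M}\,\frac{\det(\mathrm{Id}+\gamma\Sigma)}{\sqrt{\det\Sigma}}\,\frac{L}{(A+\gamma^2B)^{M/2}}.
$$
The variable $t=\log\gamma$ has density $\sqrt\nu\,\phi(\zeta)$. We also attach a variable $t$ to the true model, with conditional density
$$
m(t\mid y):=\frac{2}{\mathrm B(\frac K2,\frac{M-K}2)}\,\frac{(\gamma^2B)^{K/2}A^{(M-K)/2}}{(A+\gamma^2B)^{M/2}}.
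$$
This integrates to one, by the change of variable $t\mapsto\gamma^2B/(A+\gamma^2B)$. By eq. A.2, A.3 and A.5, the ratio of the two joint densities of $(y,t)$ is
$$
\mathcal R:=\frac{p_K(y)\,m(t\mid y)}{\sqrt\nu\,\phi(\zeta)\,q_\gamma(y)}=\frac{4\,\Gamma(\frac{K+1}2)\Gamma(\frac{M-K+1}2)}{\Gamma(\frac K2)\Gamma(\frac{M-K}2)}\cdot\frac{\mathrm P(N_\gamma=K-1)}{\sqrt\nu\,\phi(\zeta)}\cdot\frac{F}{L\sqrt{AB}}. \tag{C.2}
$$

*Limit of the ratio.* We fix $\zeta$ and evaluate $\mathcal R$ at $y=\widetilde y$. The first factor is equivalent to $2\sqrt{K(M-K)}$. By (F2) and eq. A.6, the second is equivalent to $1/\nu$, uniformly in $y$.

For the third factor, write $y=(\gamma\Sigma)^{1/2}a$ and $r=(\gamma\Sigma)^{-1/2}a'$, where
$$
a=u+\sigma(\mathrm{Id}-H)g,\qquad a'=u-\sigma Hg.
$$
Then $AB=\|a\|^2\|a'\|^2$. We have $\nu+\operatorname{Tr}H^2=K+O(\sqrt\nu)$ and $\nu+\operatorname{Tr}(\mathrm{Id}-H)^2=M-K+O(\sqrt\nu)$. So Chebyshev's inequality gives
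$$
\sqrt{AB}=\frac{\|u\|^2}\nu\sqrt{K(M-K)}\,(1+o_P(1)).
$$
Let $\chi:=u^\top Hu/\|u\|^2-\operatorname{Tr}(SH)/\nu$, a bounded number. Expanding in the same way,
$$
\begin{aligned}
y^\top(\mathrm{Id}-H)y&=a^\top Ha&&=\|u\|^2\,(1+\chi+o_P(1)),\\
r^\top Hr&=a'^\top(\mathrm{Id}-H)a'&&=\|u\|^2\,(1-\chi+o_P(1)),\\
y^\top Hr&=a^\top Ha'&&=\|u\|^2\,(\chi+o_P(1)).
\end{aligned}
$$
Indeed, the terms linear in $g$ are $O_P(\sigma\|u\|)$, and the quadratic forms $g^\top SHg$ and $g^\top S(\mathrm{Id}-H)g$ lie within $O_P(\sqrt\nu)$ of their means.

The number $\chi$ cancels in both $L$ and $F$:
$$
L=\|u\|^2(2+o_P(1)),\qquad F=\|u\|^4(1+o_P(1)).
$$
The third factor of eq. C.2 is thus $(1+o_P(1))\,\nu/(2\sqrt{K(M-K)})$, and $\mathcal R\to1$ in probability. The total variation distance between the joint laws equals $\mathrm E(1-\mathcal R)_+$, with expectation over $(\zeta,g)$. It tends to zero by dominated convergence. ∎

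### C.2 Law of the linear summaries

Let $n=\dim\mathcal L=o(\nu)$ and $(k-K)/\sqrt\nu\to h$. By Lemma 3, applied at size $k$, we may replace $y$ by $\widetilde y$. Fix $\zeta$. By eq. A.1, $\gamma=\gamma_Ke^\delta$ with $\sqrt\nu\,\delta\to h+\zeta$. We keep the notation $\sigma=\tau\|u\|/\sqrt\nu$, for which eq. C.1 and the estimates following it remain valid. Then $x=x_0+\tau Gg$, where
$$
x_0:=\frac{\sqrt\nu}{\|u_0\|}\,\Pi S_0^{-1/2}(H_\gamma-H_0)\eta,\qquad G:=\frac{\|u\|}{\|u_0\|}\,\Pi S_0^{-1/2}S_\gamma^{1/2}.
$$

We first remove the factor $\tau$. Write $g=Re+g_\perp$, where $Re$ is the projection of $g$ on the row space of $G$, with $\|e\|=1$. The radius $R$ is independent of $(e,g_\perp)$ and has the chi density $f_n$ with $n$ degrees of freedom. These densities are bounded and Lipschitz on $[0,\infty)$ uniformly in $n$, and $R-\sqrt n$ is tight.

Condition on $(e,g_\perp)$, and view $\tau$ as a function of $R$ on the interval $I_c=\{R\ge0:|R-\sqrt n|\le c\}$. Both $\sqrt{c_2}$ and $c_1$ are $\nu^{-1/2}$-Lipschitz functions of $g$, and $\tau$ is a smooth function of $(c_2,c_1)$ near $(1,0)$. Therefore $\sup_{I_c}(|\tau-1|+|\partial_R\tau|)=O_P(\nu^{-1/2})$. The map $\Phi(R):=\tau R$ then satisfies
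$$
\sup_{I_c}\big(|\Phi(R)-R|+|\Phi'(R)-1|\big)=O_P\big(\sqrt{n/\nu}\big)=o_P(1).
$$
With probability tending to one, $\Phi$ is increasing on $I_c$. By a change of variable, the conditional laws of $\Phi(R)$ and $R$ then have common mass at least
$$
\int_{I_c}\min\big(f_n,\,(f_n\circ\Phi)\,\Phi'\big)=\mathrm P(R\in I_c)-o_P(1).
$$
Letting $c\to\infty$ shows that $\tau Gg=\Phi(R)Ge$ and $Gg=RGe$ are at total variation distance $o(1)$.

It remains to study $\mathcal N(x_0,GG^\top)$. By eq. A.1, the diagonal entries of $H_\gamma-H_0$ are those of $\delta S_0$, up to factors $1+O(\delta)$ uniformly. As $\Pi u_0=u_0$, we get $\|x_0-(h+\zeta)\hat u_0\|\to0$. Likewise, the $n$ nonzero eigenvalues of $GG^\top$ are $1+O(\nu^{-1/2})$.

The Kullback–Leibler divergence of $\mathcal N(x_0,GG^\top)$ from $\mathcal N((h+\zeta)\hat u_0,\Pi)$ is therefore $o(1)+O(n/\nu)$. By Pinsker's inequality, their total variation distance vanishes. Averaging over $\zeta$ proves eq. 7.

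### C.3 Optimal variance

In the Gaussian family of eq. 7, the statistic $\hat u_0^\top x$ is sufficient and has law $\mathcal N(h,2)$. So (F3) applies to this family with parameter $h/\sqrt2$. Risks for bounded losses transfer under total variation, which gives eq. 5 with $V=2\nu$.

The left side of eq. 3 increases from $0$ to $\|\eta\|^2$, with derivative $\eta^\top S_{\gamma_k}\eta/\nu_k$. By eq. A.1, this derivative is $(1+o(1))\,\eta^\top S_0\eta/\nu$, uniformly for $k-K=O(\sqrt\nu)$. With eq. 6, we obtain
$$
(\widehat K_Z-K)/\sqrt\nu=\hat u_0^\top x+o_P(1)\Rightarrow\mathcal N(h,2).
$$
Passing to subsequences covers every sequence $k=K+O(\sqrt\nu)$. Thus $\widehat K_Z$ attains variance $2\nu$. ∎

## Appendix D. Proof of Theorem 3

Fix a problem with private noise. We compare it to a noiseless problem with $M'$ additional modes, each having $\lambda_m^2=s^2/M'$ and $\eta_m=0$. Primes denote quantities in this enlarged problem.

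As $M'\to\infty$, the Gram matrix of the additional loadings tends almost surely to $s^2\mathrm{Id}$. So the first $M$ coordinates of $y'$ tend to $y$. Since $y'^\top r'=0$, the squared norm of the remaining coordinates tends to $y^\top r$. It follows that
$$
Y'\to Y,\qquad A'/M'\to y^\top r/s^2,\qquad B'\to B.
$$
The functions $\gamma'_k$, $\nu'_k$ and $J'_k$ converge to those of Theorem 3. In particular, the left sides of eq. 3 and of eq. 4 divided by $M'$ converge to continuous, strictly increasing functions of $k$. The second limit, $\gamma_k^2/k$, ranges over $(0,\infty)$, because its logarithmic derivative is $2J_k\ge1/k$. Hence $\widehat K_Z'\to\widehat K_Z$ and $\widehat K'\to\widehat K$ almost surely, and eq. 8 follows by Fatou's lemma.

For the asymptotic statements, we choose $M'$ separately for each term of the sequence of problems. We take it large enough for the finitely many sizes with $|k-K|\le\nu/2$. The limit laws of both estimators then transfer, and eq. 8 again gives the mean square error. Eq. 7 also transfers, because total variation distance is lower semicontinuous under weak convergence. It gives the lower bound $2\nu$ as in appendix C.3.

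Finally, let $T(y)$ be any estimator. By Lusin's theorem, it agrees with a continuous function of $y$ outside an event of probability at most $1/\nu$, under each of these finitely many laws. Apply this continuous function to the first $M$ coordinates of $y'$. For $M'$ large enough, its risks for a given bounded continuous loss are within $o(1)$ of those of $T$. The lower bound of Theorem 2 for the enlarged problems thus applies to $T$. ∎
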